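\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\newcommand{\ts}{\textstyle}
\newcommand{\e}{\mathrm{e}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\title{Interferometric Lensless Imaging beyond Pixel Sparsity:\\[1mm]
\LARGE Wavelet and Total Variation Guarantees with Nearly Optimal Numbers of Cores and Speckles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lensless imager built on a $Q$-core fiber measures $M$ rank-one projections of a matrix of image frequencies, taken at the differences of the core positions. Leblanc \emph{et al.} proved that $K$-sparse images can be recovered when $M$ and $Q^2$ exceed $K$ by logarithmic factors. Their theorem covers only pixel sparsity, requires distinct differences, and assumes a restricted isometry property that they do not verify for any core layout. We remove these three hypotheses. For each fixed integer $t\geq1$, we construct a layout of $K^{1/2+1/(2t)}\,\mathrm{polylog}\,N$ cores with fixed amplitudes. With high probability, $K\,\mathrm{polylog}\,N$ random-phase illuminations of this layout recover all $N$-pixel images with an $\ell_2/\ell_1$ error bound, under a pixel, wavelet or total variation prior. The exponents $1/2$ and $1$ cannot be lowered. This answers their question on variable density sampling within rank-one projections. One ingredient is a bound on the restricted isometry constants of a random difference set that is sharp, up to logarithms, for $K\leq Q$.
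\end{abstract}

\section{Introduction}

In lensless imaging with a multicore fiber (MCF), the fields leaving $Q$ cores interfere on a sample, and one detector records the light that comes back. Leblanc \emph{et al.}~\cite{LHSRJ} showed that each reading is a symmetric rank-one projection (SROP) of a $Q\times Q$ \emph{interferometric matrix}. The entries of this matrix are the Fourier coefficients of the image at the \emph{visibilities}, the differences of the core positions.

Their main result~\cite[Props.~1 and~2]{LHSRJ} concerns $M\gtrsim K\log(N/K)$ random SROPs and $Q^2\gtrsim K\,\mathrm{polylog}\,N$. It states that $\ell_1$ minimization recovers every image $f$ with an $\ell_2$ error of order $\sigma_K(f)/\sqrt K$ plus a noise term, where $\sigma_K$ is the best $K$-term approximation error in $\ell_1$. Three of its hypotheses are restrictive. The visibilities must be distinct, the prior must be pixel sparsity, and the visibility sampling must have the restricted isometry property (RIP).

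The last hypothesis is supported in~\cite{LHSRJ} by results on independent random frequencies, which do not apply to a difference set. The first two exclude wavelets and total variation (TV), although TV is the prior used in their optical experiments. Such priors call for variable density sampling. The usual analysis then reweights each Fourier sample, but the SROPs have already mixed the samples. This difficulty is left as an open question in~\cite{LHSRJ}.

We prove a recovery theorem without these hypotheses, with nearly the same numbers of cores and measurements.

\subsection{Related works}

The guarantee of~\cite{LHSRJ} was carried over to radio interferometry in~\cite{LWJ}, again for pixel sparsity and under simplifying assumptions. Weighting the visibilities through rank-one matrices is proposed in~\cite{MROP}. Our fixed core amplitudes are a weighting of this kind.

For $Q$ random antennas with all pairs observed, H\"ugel, Rauhut and Strohmer~\cite{HRS} recover one fixed sparse scene when $Q^2\gtrsim K\log^2N$. Their error bound is a factor $\sqrt K$ weaker than a RIP would give, and they leave the RIP open. Coherence arguments recover all scenes at once, but need $Q\gtrsim K$~\cite{RHE}. Nested arrays~\cite{PV} give about $Q^2$ consecutive frequencies, which do not stably resolve closely spaced spikes. The Khatri--Rao RIP of~\cite{FJ} requires independent columns. Wavelet and TV guarantees of the form proved here are due to Needell and Ward~\cite{NW} and, for independent and individually reweighted Fourier samples, to Krahmer and Ward~\cite{KW}.

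Several of our tools are borrowed. Maurey's sampling method and chaining are used as in~\cite{RV}. The passage from sparse to general vectors follows the idea of~\cite{RZ,Oli}. Hashing coordinates into buckets and applying a smaller matrix in each bucket comes from work on Euclidean sections of $\ell_1$~\cite{Ind,GLW}. We form the buckets with filters, as in sparse Fourier algorithms~\cite{HIKP}, and with a variant of multiply-shift hashing~\cite{DHKP}. Using one seed for many blocks, and trying all block boundaries, are ideas from randomness extraction~\cite{CG,NZ,TS}.

\subsection{Contributions}

\noindent\textbf{Recovery under pixel, wavelet and TV priors}: Theorem~\ref{thm:main} gives the error $\sigma_K(Df)/\sqrt K$, plus a noise term, for all images simultaneously. Here $D$ is the identity, a wavelet transform or the gradient. It uses $Q\leq K^{1/2+1/(2t)}(\log N)^{Ct}$ cores and $M\geq K(\log N)^{Ct}$ SROPs. The data are neither reweighted nor debiased.

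\noindent\textbf{Isometry constants of difference sets}: For random cores, the RIP constant of order $K$ is at most $\sqrt K/Q+K/Q^{3/2}$ up to logarithms (Prop.~\ref{prop:rip}). The first term is optimal, and our $\ell_2$ error bound depends on this precision. For evenly spaced cores, the RIP hypothesis of~\cite{LHSRJ} fails once $K$ exceeds a multiple of $Q$ (Prop.~\ref{prop:even}).

\textbf{Notations and conventions:} Images are real functions on $\bb Z_n^2$, with $n=2^J$, $J\geq3$ and $N=n^2$. We write $\e(\theta)=e^{2\pi\mathrm i\theta}$ and $\bb T=\bb R/\bb Z$. For $v$ on $\bb Z_m^2$, set $\hat v(\chi)=\sum_xv(x)\,\e(-\chi\cdot x/m)$. We denote by $\|\cdot\|$ the Euclidean or operator norm. The symbol $|\chi|$ is the sup-norm, minimized over representatives when $\chi$ lies in $\bb Z_m^2$ or $\bb T^d$. The gradient $\nabla f=(\partial_1f,\partial_2f)$ consists of periodic first differences, so that $\|\nabla f\|_1$ is the anisotropic TV and $\|\nabla\|\leq\sqrt8$. The Fej\'er kernel of order $m$ on $\bb T^d$ has Fourier coefficients $\prod_i(1-|a_i|/m)_+$, $a\in\bb Z^d$. It is nonnegative, has integral $1$, and is at least $(4m/\pi^2)^d$ on $\{|z|\leq\frac1{2m}\}$. The letters $C,c$ denote positive absolute constants that may change from line to line.

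\section{MCF lensless imaging}

\subsection{Sensing model description}

We use the far-field, bandlimited model of~\cite{LHSRJ}, in units for which the frequency grid is $\bb Z^2$. The spectrum seen by the fiber is
\[
V_f(\chi):=\hat f(\chi)\ \text{ if }|\chi|\leq n/2,\qquad V_f(\chi):=0\ \text{ otherwise.}
\]
A \emph{layout} is a function $w:\bb Z^2\to\bb R_+$ with finite support. The support is the set of the $Q$ cores, and $w(p)$ is the power sent through core $p$. The $m$-th sketching vector has entries $\alpha_{m,p}=\sqrt{w(p)}\,\zeta_{m,p}$, where the phases $\zeta_{m,p}$ are independent and uniform on the unit circle. The data are $y=\B f+\xi$, with noise $\xi\in\bb R^M$ and
\begin{equation}\label{eq:model}
\ts(\B f)_m:=\sum_{p,p'}\overline{\alpha_{m,p}}\,V_f(p-p')\,\alpha_{m,p'} .
\end{equation}
The second moment of $(\B f)_m$ is the squared Hilbert seminorm
\begin{equation}\label{eq:wnorm}
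\|f\|_w^2:=\Big(\sum_pw(p)\Big)^2\hat f(0)^2+\sum_{p\neq p'}w(p)w(p')|V_f(p-p')|^2 .
\end{equation}

\subsection{What the SROPs preserve}

The next statement, proved in App.~\ref{app:srop}, holds for any layout and any dictionary.

\begin{proposition}[SROP transfer]\label{prop:srop}
Let $\psi_1,\dots,\psi_N$ be images with $\|\psi_i\|_w\leq\Gamma$, let $d\geq1$ be an integer, and let $M\geq Cd\ln N$. With probability at least $1-2e^{-cM}$, every image $f=a\mathbf 1+\sum_iv_i\psi_i$ with $a\in\bb R$ and $v\in\bb R^N$ satisfies
\[
\|f\|_w\leq C\,\frac{\|\B f\|_1}M+C\,\Gamma\,\frac{\|v\|_1}{\sqrt d}.
\]
\end{proposition}

We therefore need a layout for which $\|\cdot\|_w$ is large on compressible images and small on single atoms.

\section{Isometry of the interferometric matrix}

In this section, frequencies are read modulo $n$ and counted with multiplicity, and $n\geq2$ is arbitrary. Given $p_1,\dots,p_Q\in\bb Z_n^2$ with $Q\geq2$, let $\delta_K$ be the smallest number such that
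\[
\ts\big|\frac1{Q(Q-1)}\sum_{i\neq j}|\hat v(p_i-p_j)|^2-\|v\|^2\big|\leq\delta_K\|v\|^2
\]
for all real $K$-sparse $v$. Assumption~5 of~\cite{LHSRJ} asks that $\delta_K\leq\delta$ whenever $Q^2\geq\delta^{-2}K\,\mathrm{polylog}$. The two results below are proved in App.~\ref{app:rip}.

\begin{proposition}[Evenly spaced cores]\label{prop:even}
If $|p_i-p_j|\geq\theta n>0$ for all $i\neq j$, then $\delta_K\geq1-C/(KQ\theta^4)$ for $1\leq K\leq N$.
\end{proposition}

Cores that fill the band evenly have $\theta\asymp Q^{-1/2}$. For them, $\delta_K\leq1/2$ forces $K\lesssim Q$. Random cores do better.

\begin{proposition}[Random cores]\label{prop:rip}
Let $p_1,\dots,p_Q$ be independent and uniform in $\bb Z_n^2$. Let $K\geq1$, $0<\eta<1$ and $\ell:=\ln(eNQ/\eta)$. With probability at least $1-\eta$,
\[
\delta_K\leq C\ell^7\Big(\frac{\sqrt K}Q+\frac K{Q^{3/2}}\Big).
\]
\end{proposition}

The scaling assumed in~\cite{LHSRJ} is thus correct for $\delta\leq K^{-1/2}$, and $\delta_K\leq1/2$ holds for $Q\geq C\ell^7K^{2/3}$.

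For $2\leq K\leq Q$ and $N\geq2Q^2$, no choice of cores improves on this bound by more than its logarithmic factor. Indeed, the Gram matrix of the sampling has unit diagonal and rank at most $Q^2$. The squared off-diagonal entries of some row then sum to at least $N/Q^2-1$. Keeping the $K-1$ largest of them gives $\delta_K^2\geq(K-1)/(2Q^2)$.

\section{Image reconstruction}

\subsection{Working assumptions}

\begin{assumption}[Sensing model]\label{h:model}
The data follow~\eqref{eq:model}, with $\|\xi\|_1\leq\epsilon$.
\end{assumption}

\begin{assumption}[Prior]\label{h:prior}
The operator $D$ and the number $\beta\geq8$ are one of the following:
\begin{enumerate}
\item[(a)] $D=\mathrm{Id}$ and $\beta=8$;
\item[(b)] $D=\Psi^\top$, where $\Psi$ is an orthonormal basis that contains a constant image and whose elements satisfy $\|\nabla\psi\|_1\leq\beta$;
\item[(c)] $D=\nabla$ and $\beta=8$.
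\end{enumerate}
\end{assumption}

The 2-D Haar basis satisfies (b) with $\beta=8$. A Haar wavelet on a square of side $2^k$ is a signed sum of four indicators of squares of side $2^{k-1}$, scaled by $2^{-k}$, and each term has TV at most $2$.

\subsection{Rationale and limitations of our assumptions}

Nothing is assumed about the visibilities, because the layout is constructed. We do depart from~\cite{LHSRJ} in one respect. Their optical model allows a different amplitude on each core, but their analysis takes all amplitudes equal. We use unequal amplitudes, fixed once for all measurements. The layout comes from a probabilistic argument, and the constants are too large to guide the design of an actual fiber.

\subsection{Reconstruction analysis}

We estimate $f$ by
\begin{equation}\label{eq:bpdn}
\tilde f\in\arg\min_g\|Dg\|_1\quad\text{s.t.}\quad\|y-\B g\|_1\leq\epsilon .
\end{equation}
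The layout is built one scale at a time. For a probability vector $\nu$ on $\bb Z_{n'}^2$ and a real $v$ on $\bb Z_{n'}^2$, set
\[
\ts\|v\|_\nu^2:=\sum_{p,p'}\nu(p)\nu(p')|\hat v(p-p')|^2 .
\]

\begin{proposition}[Single-scale layout]\label{prop:single}
Let $n'=2^j$ with $2\leq j\leq J$, let $t\in\{1,\dots,J\}$, and let $K_1\geq1$. There is a probability vector $\nu$ on $\bb Z_{n'}^2$, supported on at most $K_1^{1/2+1/(2t)}J^{Ct}$ points, such that
\begin{gather}
\|v\|\leq J^{Ct}\|v\|_\nu+\|v\|_1/\sqrt{K_1}\quad\text{for all real }v,\label{eq:single}\\
\ts\sum_{p\neq p'}\nu(p)\nu(p')\,|p-p'|^{-2}\leq48J/n'^2.\label{eq:energy}
\end{gather}
\end{proposition}

The proof is in App.~\ref{app:single}. We then place one such cluster at each dyadic scale, with a power proportional to its diameter. This produces the variable density, and App.~\ref{app:multi} shows the following.

\begin{proposition}[Multiscale layout]\label{prop:multi}
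Let $t\in\{1,\dots,J\}$ and $K_1\geq1$. There is a layout $w$ with at most $K_1^{1/2+1/(2t)}J^{Ct}$ cores, all in $[0,6n)\times[0,2n)$, and with $4\leq\sum_pw(p)\leq8$, such that every image $f$ satisfies
\begin{align}
\|f\|&\leq J^{Ct}\|f\|_w+\|f\|_1/\sqrt{K_1},\label{eq:m1}\\
\|f\|&\leq J^{Ct}\|f\|_w+12\sqrt{J/K_1}\,\|\nabla f\|_1,\label{eq:m2}\\
\|f\|_w&\leq CJ\,\|\nabla f\|_1\quad\text{if }\hat f(0)=0.\label{eq:m3}
\end{align}
\end{proposition}

We can now state the main result. Recall that $J=\frac12\log_2N$.

\begin{theorem}[$\ell_2/\ell_1$ instance optimality]\label{thm:main}
Let $1\leq K\leq N$, $\beta\geq8$ and $t\in\{1,\dots,J\}$. There is a layout of total power at most $8$, depending only on $(n,K,\beta,t)$, with
\[
Q\leq(\beta^2K)^{\frac12+\frac1{2t}}J^{Ct}
\]
cores and the following property. Suppose that $D$ satisfies Assumption~\ref{h:prior} and that $M\geq\beta^2KJ^{Ct}$. Then, with probability at least $1-2e^{-cM}$, for all images $f$ and all noises $\xi$ as in Assumption~\ref{h:model}, every solution of~\eqref{eq:bpdn} satisfies
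\begin{equation}\label{eq:main}
\|f-\tilde f\|\leq\frac{\sigma_K(Df)}{\sqrt K}+J^{Ct}\,\frac\epsilon M .
\end{equation}
\end{theorem}

\begin{proof}
Take the layout of Prop.~\ref{prop:multi} with $K_1=288^2J\beta^2K$, and let $\tau$ be the factor $J^{Ct}$ in~\eqref{eq:m1} and~\eqref{eq:m2}. In case (b) we have $\|\nabla h\|_1\leq\beta\|Dh\|_1$. So in all three cases, every image $h$ satisfies
\begin{equation}\label{eq:step1}
\|h\|\leq\tau\|h\|_w+\|Dh\|_1/(24\sqrt K).
\end{equation}

Next, apply Prop.~\ref{prop:srop}. In case (a) the atoms are the pixels, and $\Gamma\leq12$ by~\eqref{eq:wnorm}. In case (b) they are the nonconstant elements of $\Psi$, and $\Gamma\leq CJ\beta$ by~\eqref{eq:m3}.

In case (c) the atoms are the Haar wavelets, so that $\Gamma\leq CJ$. A Haar wavelet $\psi$ on a square $I$ of side $2^k$ changes sign between two halves of $I$ under a shift of length $2^{k-1}$ along some axis $a$. Telescoping gives $|\langle h,\psi\rangle|\leq\frac12\sum_{x\in I}|\partial_ah(x)|$. With three wavelets per square and $J$ scales, the wavelet coefficients $v$ of $h$ satisfy $\|v\|_1\leq\frac32J\|\nabla h\|_1$.

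In each case we obtain, for all $h$,
\[
\|h\|_w\leq C\|\B h\|_1/M+C\beta J^2\|Dh\|_1/\sqrt d .
\]
Choose $d=\lceil(24C\tau\beta J^2)^2K\rceil$, which the condition on $M$ allows. With~\eqref{eq:step1},
\[
\|h\|\leq C\tau\|\B h\|_1/M+\|Dh\|_1/(12\sqrt K).
\]
Now let $h=\tilde f-f$, so that $\|\B h\|_1\leq2\epsilon$. Let $T$ index the $K$ largest entries of $Df$. Since $\|D\tilde f\|_1\leq\|Df\|_1$,
\[
\|Dh\|_1\leq2\|(Dh)_T\|_1+2\sigma_K(Df)\leq6\sqrt K\|h\|+2\sigma_K(Df).
\]
The last two displays give~\eqref{eq:main}.
\end{proof}

With $\beta=8$, one layout serves the pixel, Haar and TV priors. For fixed $t$, both $M/K$ and the noise factor can be taken polylogarithmic in $N$. Choosing instead $t\approx\sqrt{\ln K/\ln\ln N}$ gives
\[
Q\leq\sqrt K\,(\ln N)^C\exp\big(C\sqrt{\ln K\,\ln\ln N}\big).
\]
Conversely, $\B$ has rank at most $\min(M,Q^2)$, and it must be injective on the images supported on $K$ given pixels. Every layout and decoder therefore need $Q\geq\sqrt K$ and $M\geq K$.

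\section{Conclusion and Perspectives}

The recovery bound of~\cite{LHSRJ} holds without any hypothesis on the visibilities, and it extends to wavelets and TV, once the cores and their amplitudes are suitably chosen.

Three gaps remain. First, $Q$ contains the extra factor $K^{1/(2t)}$, and both $M$ and the noise factor contain more logarithms than in the conditional theorem of~\cite{LHSRJ}. Second, for our layout we prove only the lower bounds needed for recovery, not a two-sided RIP. Third, for purely random cores we reach $\delta_K\leq1/2$ only at $Q\approx K^{2/3}$, and we do not know whether $Q\approx\sqrt K$ suffices.

\appendices

\section{Proof of Proposition~\ref{prop:srop}}\label{app:srop}

Fix $f$ with $\|f\|_w=1$. Then $X:=(\B f)_1=\tr H+\zeta^*H_{\rm h}\zeta$, where $H$ is Hermitian, $H_{\rm h}$ is its off-diagonal part, and $\bb EX^2=(\tr H)^2+\|H_{\rm h}\|_F^2=1$.

Multiplying the phases by independent random signs does not change their law. Conditionally on the phases, $\zeta^*H_{\rm h}\zeta$ is then a Rademacher polynomial of degree two with $L^2$ norm at most $\sqrt2$. By Bonami's inequality~\cite[Thm~9.21]{OD}, its $L^q$ norm is at most $\sqrt2(q-1)$ for $q\geq2$. Hence $X$ has bounded sub-exponential norm, and H\"older's inequality gives $1\geq\bb E|X|\geq(\bb EX^4)^{-1/2}\geq c_0$ for an absolute $c_0>0$. By Bernstein's inequality, $\|\B f\|_1/M\in[c_0/2,2]$ with probability at least $1-2e^{-cM}$.

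Consider the at most $N^{2d}$ subspaces spanned by $\mathbf 1$ and $2d$ atoms. Since $\B$ vanishes wherever $\|\cdot\|_w$ does, we may work modulo the null vectors of this seminorm. In each subspace, take a $(c_0/16)$-net of the unit sphere with at most $C^{2d+1}$ points. The bound above holds on all these nets with probability at least $1-2e^{-cM}$. The supremum $A$ of $\|\B g\|_1/M$ on such a sphere then satisfies $A\leq2+A/2$. Thus, on all these subspaces,
\begin{equation}\label{eq:sub}
\tfrac{c_0}4\|g\|_w\leq\|\B g\|_1/M\leq4\|g\|_w .
\end{equation}

Let $f=a\mathbf 1+\sum_iv_i\psi_i$, where we may assume $v\neq0$. Draw $d$ independent images, each equal to $\|v\|_1\mathrm{sign}(v_i)\psi_i$ with probability $|v_i|/\|v\|_1$. Let $Y$ be their average plus $a\mathbf 1$, and let $Y'$ be an independent copy of $Y$. Then $\bb EY=f$, and both $Y$ and $Y-Y'$ satisfy~\eqref{eq:sub}. Jensen's inequality gives
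\begin{align*}
\tfrac{c_0}4\|f\|_w&\leq\tfrac1M\bb E\|\B Y\|_1\leq\tfrac1M\|\B f\|_1+\tfrac1M\bb E\|\B(Y-Y')\|_1\\
&\leq\tfrac1M\|\B f\|_1+4\,\bb E\|Y-Y'\|_w .
\end{align*}
Finally, $\bb E\|Y-Y'\|_w^2\leq2\Gamma^2\|v\|_1^2/d$.\hfill$\square$

\section{Proofs of Propositions~\ref{prop:even} and~\ref{prop:rip}}\label{app:rip}

\begin{proof}[Proof of Prop.~\ref{prop:even}]
Let $b=\lfloor(\sqrt K+1)/2\rfloor$, and let $v$ be the convolution of the indicator of a $b\times b$ square with itself. Then $v$ is $K$-sparse, $\|v\|^2\geq cb^6$, and $|\hat v(\chi)|\leq b^2(n/|\chi|)^2$. Hence $|\hat v(\chi)|^2/\|v\|^2\leq CK^{-1}(n/|\chi|)^4$. At most $C4^k$ cores lie within distance $2^{k+1}\theta n$ of a given core $p_i$. Therefore $\sum_{j\neq i}(n/|p_i-p_j|)^4\leq C\theta^{-4}$, and averaging over $i$ concludes.
\end{proof}

We use the following known result~\cite{RV},~\cite[Thm~12.32]{FR}. Let $p_1,\dots,p_r$ be independent and uniform in $\bb Z_n^2$, let $1\leq s\leq N$, and let $\delta,\eta\in(0,1)$. If
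\begin{equation}\label{eq:bos}
r\geq C\delta^{-2}s\max\{\ln^2(4s)\ln(8N)\ln(9r),\ \ln(1/\eta)\},
\end{equation}
then, with probability at least $1-\eta$, all complex $s$-sparse $v$ satisfy $\big|\avg_i|\hat v(p_i)|^2-\|v\|^2\big|\leq\delta\|v\|^2$.

\begin{proof}[Proof of Prop.~\ref{prop:rip}]
We may assume $K\leq N$.

\emph{Step 1: decoupling.} Let $r=\lfloor Q/2\rfloor$. Define $\Delta$ as $\delta_K$, but with the average taken over the $r^2$ frequencies $p_i-q_k$, where $p_1,\dots,p_r,q_1,\dots,q_r$ are independent and uniform. Averaging over all pairs of disjoint $r$-subsets of the cores bounds $\delta_K$ by an average of copies of $\Delta$. Thus $\bb E(\delta_K-b)_+\leq\bb E(\Delta-b)_+$ for every $b$. Since $\Delta\leq N$, for $b\geq1/Q$ we get
\[
\bb P[\delta_K>2b]\leq NQ\,\bb P[\Delta>b].
\]
It suffices to prove the stated bound for $\Delta$, with failure probability at most $e^{-\ell}$.

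\emph{Step 2: fixing the $p_i$.} Let $\varphi(x)=\avg_i\e(-p_i\cdot x/n)$, and set
\[
\mu=\max_{x\neq0}|\varphi(x)|,\quad\rho=\max_{|T|\leq K}\big\|(\varphi(x-y))_{x,y\in T}-\mathrm{Id}\big\|.
\]
Outside an event of probability $\frac12e^{-\ell}$,
\begin{equation}\label{eq:murho}
\mu\leq C\sqrt{\ell/r},\qquad\rho\leq C\ell^4\big(\sqrt{K/r}+K/r\big).
\end{equation}
The first bound follows from Hoeffding's inequality. The second follows from~\eqref{eq:bos} if $K\leq cr/\ell^4$. Otherwise, split $T$ into blocks of size at most $s=\max(1,\lfloor cr/\ell^4\rfloor)$. Each diagonal block of the positive semidefinite matrix $(\varphi(x-y))_{x,y\in T}$ has norm at most $2$, so $\rho\leq2\lceil K/s\rceil$.

Fix $p_i$ satisfying~\eqref{eq:murho}, and define
\[
G_v(q):=\avg_i|\hat v(p_i-q)|^2-\|v\|^2=v^\top E(q)v .
\]
The symmetric matrix $E(q)$ has zero diagonal and off-diagonal entries $\Re[\varphi(x-y)\,\e(q\cdot(x-y)/n)]$. Its entries are bounded by $\mu$, and its principal $K\times K$ submatrices have norm at most $\rho$.

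Below, $L^2$ refers to the uniform probability on $\bb Z_n^2$. The function $G_v$ has mean zero. Up to a reflection, its other Fourier coefficients are those of $|\hat v|^2$ multiplied by values of $\varphi$. For $\|v\|,\|v'\|\leq1$, Parseval's identity therefore gives
\begin{equation}\label{eq:contract}
\|G_v-G_{v'}\|_{L^2}\leq\mu\big\||\hat v|^2-|\hat v'|^2\big\|_{L^2}\leq2\mu\big\||\hat v|-|\hat v'|\big\|_\infty .
\end{equation}

Let $\cl N$ be the set of $K$-sparse $v$ with $\|v\|\leq1$ and entries in $(4N)^{-1}\bb Z$. On each support it is a $\frac14$-net of the unit ball, so $\Delta\leq2\max_{v\in\cl N}|\avg_kG_v(q_k)|$.

\emph{Step 3: partitions.} We claim that, for each integer $s\geq1$, the set $\cl N$ splits into at most $\exp(Cs\ell^2)$ cells such that any $v,v'$ in one cell satisfy
\begin{equation}\label{eq:cells}
\begin{aligned}
\|G_v-G_{v'}\|_\infty&\leq C\big(\rho/\sqrt s+K\mu/s\big),\\
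\|G_v-G_{v'}\|_{L^2}&\leq C\mu\sqrt{K/s}.
\end{aligned}
\end{equation}
Let $v\in\cl N$ have support $T$, and write $e_x$ for the canonical vectors. Let $X$ equal $e_x/v(x)$ with probability $v(x)^2$ for $x\in T$, and $0$ otherwise. Then $\bb EX=v$ and $\bb EXX^\top=\mathrm{Id}_T$. Moreover, $X$ lies in a set of at most $8N^2+1$ vectors that does not depend on $v$.

Let $Y,Y'$ be independent averages of $s$ independent copies of $X$. Their covariance $\Sigma$ satisfies $0\preceq\Sigma\preceq\mathrm{Id}_T/s$. For $E=E(q)$, the variable $Y^\top EY'$ has mean $G_v(q)$ and variance
\[
2(Ev)^\top\Sigma(Ev)+\tr(E\Sigma E\Sigma)\leq2\rho^2/s+K^2\mu^2/s^2 .
\]
Also, $\bb E\big(|\hat Y(q)|-|\hat v(q)|\big)^2\leq K/s$.

As $q$ varies, this gives $2N$ estimators. Each lies within twice its root mean square error with probability at least $3/4$. Take their medians over an odd number, of order $\ell$, of independent repetitions. By Hoeffding's inequality, there is an outcome for which all $2N$ medians have this accuracy. Label $v$ by the draws of $X$ in such an outcome. There are at most $\exp(Cs\ell^2)$ labels, and the label determines the medians. The triangle inequality and~\eqref{eq:contract} give~\eqref{eq:cells}.

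\emph{Step 4: chaining.} Let $I=\lceil\log_2r\rceil$. For $0\leq i\leq I$, let $v_i$ be a fixed representative of the cell of $v$ for $s=2^i$, and put $v_{-1}=0$. These choices do not depend on the $q_k$.

At level $i$ there are at most $\exp(C2^i\ell^2)$ increments $G_{v_i}-G_{v_{i-1}}$, and they obey the bounds~\eqref{eq:cells} with $s=2^i$ and a larger $C$. For $i=0$, this holds because $\|G_v\|_\infty\leq\rho$ and $\|\hat v\|_\infty\leq\sqrt K$.

For a function $G$ of mean zero, Bernstein's inequality gives
\[
|\avg_kG(q_k)|\leq\|G\|_{L^2}\sqrt{2u/r}+\|G\|_\infty u/r
\]
with probability at least $1-2e^{-u}$. Apply it to every increment of level $i$ with $u=C'2^i\ell^2$ and $C'$ large. The total failure probability is at most $\frac12e^{-\ell}$. Bound $G_v-G_{v_I}$ by its sup-norm. Since $2^i\leq2r$ and $I\leq C\ell$,
\[
\Delta\leq C\ell^3\big(\mu\sqrt{K/r}+\rho/\sqrt r+K\mu/r\big).
\]
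Inserting~\eqref{eq:murho} concludes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:single}}\label{app:single}

One part of the layout hashes the pixels into about $\sqrt{K_1}$ buckets, and a second, random part senses each bucket. This controls all pixels except roughly $\sqrt{K_1}$ of them, which are handled by Prop.~\ref{prop:rip}. We start with four lemmata.

\begin{lemma}[Random automorphisms]\label{lem:gl}
Let $S$ be uniform in $\mathrm{GL}_2(\bb Z_{n'})$, and let $\omega$ be a nonzero point of $(\frac1{n'}\bb Z^2)/\bb Z^2$. Then $\bb P[|S\omega|\leq\theta]\leq12\theta^2$ for all $\theta>0$.
\end{lemma}
\begin{proof}
If $\omega$ has order $2^a$, then $S\omega$ is uniform on the $\frac34\cdot4^a$ points of that order. None of them has norm at most $\theta$ if $\theta<2^{-a}$. Otherwise at most $(2^{a+1}\theta+1)^2\leq9\cdot4^a\theta^2$ of them do.
\end{proof}

Fix an integer $m\geq2$, and set $L=m^2$ and $k=(4LJ)^t$. Draw $L\lceil\ln N\rceil$ independent matrices as in Lemma~\ref{lem:gl}. By Chernoff's inequality, a given $\omega\neq0$ has $|S\omega|\leq1/m$ for more than a fraction $24/L$ of them with probability at most $N^{-4}$. We can therefore fix a list $\cl S$ of $L\lceil\ln N\rceil$ matrices such that
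\begin{equation}\label{eq:seeds}
\bb P_{S\in\cl S}\big[|S\omega|\leq1/m\big]\leq24/L\quad\text{for all }\omega\neq0 .
\end{equation}
For $l=(l_1,\dots,l_t)\in\{1,\dots,j\}^t$ and $S\in\cl S$, define the hash function
\[
\Theta_{l,S}:\bb Z_{n'}^2\to\bb T^{2t},\qquad x\mapsto(Sx/2^{l_1},\dots,Sx/2^{l_t}).
\]
Let $U=(U_1,\dots,U_t)$ have independent blocks, each uniform on $[-\frac1{2m},\frac1{2m}]^2$.

\begin{lemma}[Branching subtrees]\label{lem:tree}
Let $\cl E\subset\bb Z_{n'}^2$ have at least $k$ elements. There are levels $0\leq l_0<\dots<l_t=j$ and nonempty sets $\cl E_i\subset\bb Z^2_{2^{l_i}}$, with $\cl E_t=\cl E$, such that each element of $\cl E_{i-1}$ is the reduction of at least $L$ elements of $\cl E_i$.
\end{lemma}
\begin{proof}
Suppose that $\cl E_i$ has been built with $|\cl E_i|\geq(4LJ)^i$ and $i\geq1$. The residue classes modulo $1,2,\dots,2^{l_i}$ form a $4$-ary tree. Call a class \emph{full} if it contains at least $L$ elements of $\cl E_i$. The root is full and the leaves are not. So each element of $\cl E_i$ lies in a non-full child of a full class, and there are at least $|\cl E_i|/(4L)$ full classes. Some level $l_{i-1}<l_i$ holds at least $|\cl E_i|/(4LJ)$ of them. These classes form $\cl E_{i-1}$.
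\end{proof}

\begin{lemma}[Few exceptional pixels]\label{lem:hash}
Let $\Lambda=4(100t)^t$, and let $\cl H_{l,S}\subset\bb T^{2t}$ be any sets of measure at most $1/\Lambda$. Let $\cl E$ be the set of $x$ such that
\[
\bb P_{S\in\cl S,\,U}\big[\Theta_{l,S}(x)+U\in\cl H_{l,S}\big]>\tfrac12\quad\text{for every }l .
\]
Then $|\cl E|<k$.
\end{lemma}
\begin{proof}
Suppose not, and let $l=(l_1,\dots,l_t)$ be given by Lemma~\ref{lem:tree}. Fix $X_0\in\cl E_0$, and draw each $X_i$ uniformly among the elements of $\cl E_i$ that reduce to $X_{i-1}$. Draw $S$ and $U$ independently of this chain, and put $Z_i=SX_i/2^{l_i}+U_i$. Then $Z=\Theta_{l,S}(X_t)+U$ with $X_t\in\cl E$, so $\bb P[Z\in\cl H_{l,S}]>\frac12$.

Let $\cl F_i$ be generated by $S,X_1,\dots,X_i,U_1,\dots,U_i$, and let $g_i$ be the conditional density of $Z_i$ given $\cl F_{i-1}$. It is a mixture of uniform densities on squares of area $1/L$. Let $X_i'$ be a conditionally independent copy of $X_i$. Since $\bb P[X_i=X_i']\leq1/L$, property~\eqref{eq:seeds} gives
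\[
\ts\bb Eg_i(Z_i)=\bb E\int g_i^2\leq L\,\bb P\big[|S(X_i-X_i')/2^{l_i}|\leq\frac1m\big]\leq25 .
\]
By Markov's inequality, the event $\cl G$ that $g_i(Z_i)\leq100t$ for all $i$ has probability at least $3/4$.

For any function $\phi\geq0$,
\begin{multline*}
\bb E\big[\phi(S,Z_1,\dots,Z_i)\,1_{\{g_i(Z_i)\leq100t\}}\,\big|\,\cl F_{i-1}\big]\\
\ts\leq100t\int\phi(S,Z_1,\dots,Z_{i-1},z)\,\mathrm dz .
\end{multline*}
The right side depends only on $S,Z_1,\dots,Z_{i-1}$, and the indicators of smaller index are $\cl F_{i-1}$-measurable. Applying this for $i=t,\dots,1$ yields $\bb P[\{Z\in\cl H_{l,S}\}\cap\cl G]\leq(100t)^t/\Lambda=\frac14$. Hence $\bb P[Z\in\cl H_{l,S}]\leq\frac12$, a contradiction.
\end{proof}

The last lemma is standard; see, e.g.,~\cite[Ch.~6]{FR}.

\begin{lemma}[Consequence of the RIP]\label{lem:head}
Let $\Phi$ have RIP constant at most $\delta\leq1/2$ on real $2k$-sparse vectors, and let $u_0$ keep the $k$ largest entries, in modulus, of a real vector $u$. Then
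\[
\|u_0\|\leq3\|\Phi u\|+2\delta\|u\|_1/\sqrt k,\qquad\|u-u_0\|\leq\|u\|_1/\sqrt k .
\]
\end{lemma}
\begin{proof}
Split $u$ into blocks $u_0,u_1,\dots$ of $k$ entries, in order of decreasing modulus. Then $\sum_{i\geq1}\|u_i\|\leq\|u\|_1/\sqrt k$. Writing $\Phi u_0=\Phi u-\sum_{i\geq1}\Phi u_i$ and pairing with $\Phi u_0$ gives $(1-\delta)\|u_0\|\leq\sqrt{1+\delta}\,\|\Phi u\|+\delta\sum_{i\geq1}\|u_i\|$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:single}]
We first obtain~\eqref{eq:single}. If $K_1\geq N$, let $\nu$ be the average of the uniform laws on the two coordinate axes. It has at most $2\sqrt{K_1}$ points, and $\|v\|\leq2\|v\|_\nu$ by Parseval's identity. In Steps 1--3 we assume $K_1<N$.

\emph{Step 1: construction.} Let $L=m^2$ be the smallest square that is at least $600JK_1^{1/(2t)}$. Then $2\sqrt{K_1}\leq k\leq J^{Ct}\sqrt{K_1}$ and $\ln k\leq CJ^2$.

Let $R$ be a list of $kJ^{C_1}$ independent uniform points of $\bb Z_{n'}^2$, where $C_1$ is a large absolute integer. By Prop.~\ref{prop:rip} and~\eqref{eq:bos}, both applied on $\bb Z_{n'}^2$ with $\eta=1/4$, we can fix $R$ with two properties. Its differences have $\delta_{2k}\leq1/(2\sqrt k)$, and sampling on $R$ itself has RIP constant at most $1/2$ at order $2k$.

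For each $(l,S)$ and each $a=(a_1,\dots,a_t)\in(\bb Z^2)^t$ with $|a|<m$, set
\[
\ts p_{l,S,a}:=\sum_i2^{j-l_i}S^\top a_i\in\bb Z_{n'}^2 ,
\]
so that $a\cdot\Theta_{l,S}(x)=p_{l,S,a}\cdot x/n'$ modulo $1$. Let $P$ be the list of all these points. Its length is at most $J^t|\cl S|(4L)^t=k|\cl S|$. Let $\nu$ be the average of the uniform laws on the lists $R$ and $-P$. Its support has the claimed size.

Lemma~\ref{lem:head}, applied to the two properties of $R$, gives for all real $u$
\begin{gather}
\|u_T\|\leq9\|u\|_\nu+\|u\|_1/k\quad\text{whenever }|T|\leq k,\label{eq:exc}\\
\|u\|^2\leq18\avg_{q\in R}|\hat u(q)|^2+8\|u\|_1^2/k.\label{eq:inner}
\end{gather}

\emph{Step 2: one hash function.} Let $\|v\|_1=1$, and let $F$ be the Fej\'er kernel of order $m$ on $\bb T^{2t}$, with coefficients $\lambda_a\in[0,1]$. Fix $(l,S)$. The bucket at $z\in\bb T^{2t}$ is the vector $u_z(x):=v(x)F(z-\Theta_{l,S}(x))$. It satisfies
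\[
\ts\hat u_z(q)=\sum_{|a|<m}\lambda_a\,\e(a\cdot z)\,\hat v(q+p_{l,S,a}),\quad\int\|u_z\|_1\,\mathrm dz=1 .
\]
So $\cl H_{l,S}:=\{z:\|u_z\|_1>\Lambda\}$ has measure at most $1/\Lambda$, and the integral of $\|u_z\|_1^2$ over its complement is at most $\Lambda$.

Apply~\eqref{eq:inner} to $u_z$ and integrate over this complement. On the left, use that $F\geq(L/7)^t$ on the support of $U$, which has volume $L^{-t}$. On the right, use Parseval's identity in $z$. This gives
\begin{multline}\label{eq:onehash}
\ts(L/49)^t\sum_xv(x)^2\,\bb P_U\big[\Theta_{l,S}(x)+U\notin\cl H_{l,S}\big]\\
\ts\leq18\sum_{|a|<m}\avg_{q\in R}|\hat v(q+p_{l,S,a})|^2+8\Lambda/k .
\end{multline}

\emph{Step 3: all hash functions.} Let $\cl E$ be the set of Lemma~\ref{lem:hash} for these $\cl H_{l,S}$. Average~\eqref{eq:onehash} over $S$ and sum it over $l$. For each $x\notin\cl E$, the probabilities on the left add up to at least $1/2$. Since $\avg_{q\in R,\,p\in P}|\hat v(q+p)|^2\leq4\|v\|_\nu^2$,
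\[
\tfrac12(L/49)^t\|v_{\cl E^c}\|^2\leq72(4LJ)^t\|v\|_\nu^2+8J^t\Lambda/k .
\]
Inserting the values of $\Lambda$ and $k$,
\[
\|v_{\cl E^c}\|^2\leq144(196J)^t\|v\|_\nu^2+64\big(1225\,t/L^2\big)^t .
\]
The last term is at most $1/(4K_1)$, by the choice of $L$ and because $t\leq J$. Since $|\cl E|<k$, inequality~\eqref{eq:exc} gives $\|v_{\cl E}\|\leq9\|v\|_\nu+1/(2\sqrt{K_1})$. Adding the bounds on $\|v_{\cl E}\|$ and $\|v_{\cl E^c}\|$ proves~\eqref{eq:single}.

\emph{Step 4: close pairs.} Replace $\nu$ by its image under some $S_0\in\mathrm{GL}_2(\bb Z_{n'})$. This preserves~\eqref{eq:single}, because $\chi\mapsto\hat v(S_0\chi)$ is the Fourier transform of a permutation of $v$. Let $S_0$ be uniform and $\chi\neq0$. Splitting $|S_0\chi|$ into the ranges $(2^{i-1},2^i]$, Lemma~\ref{lem:gl} gives
\[
\ts\bb E|S_0\chi|^{-2}\leq\sum_{i=0}^{j-1}4^{1-i}\cdot12\cdot4^i/n'^2\leq48J/n'^2 .
\]
So some $S_0$ achieves~\eqref{eq:energy}.
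\end{proof}

\section{Proof of Proposition~\ref{prop:multi}}\label{app:multi}

For $2\leq j\leq J$, let $n_j=2^j$, and let $\nu_j$ be given by Prop.~\ref{prop:single}. Write $\tau$ for the factor $J^{Ct}$ in~\eqref{eq:single}. On the square $\Omega_j:=(4n_j,0)+\{0,\dots,2n_j-1\}^2$, set
\[
w(p):=(n_j/n)\,\nu_j(p\bmod n_j),
\]
and set $w=0$ elsewhere. The square $\Omega_j$ carries the power $4n_j/n$ and lies at distance at least $n_j$ from all smaller squares. The claims on the number of cores, their positions and the total power follow.

Let $[\chi]_j$ be the representative of $\chi\in\bb Z_{n_j}^2$ in $(-n_j/2,n_j/2]^2$. Any $p,p'\in\bb Z_{n_j}^2$ have lifts in $\Omega_j$ whose difference is $[p-p']_j$. Since $(\sum_pw(p))^2\geq\sum_pw(p)^2$, it follows that
\begin{equation}\label{eq:lift}
\sum_{j=2}^J\frac{n_j^2}{n^2}\sum_{p,p'}\nu_j(p)\nu_j(p')\big|\hat f([p-p']_j)\big|^2\leq\|f\|_w^2 .
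\end{equation}
The term $j=J$, together with~\eqref{eq:single}, gives~\eqref{eq:m1}.

\emph{Proof of~\eqref{eq:m2}.} For $|\chi|\leq n/2$ and $a\in\{1,2\}$,
\begin{equation}\label{eq:diff}
\tfrac{4|\chi_a|}n|\hat f(\chi)|\leq|\widehat{\partial_af}(\chi)|\leq\tfrac{2\pi|\chi_a|}n|\hat f(\chi)| .
\end{equation}
For $j<J$, let $F_j$ be the Fej\'er kernel of order $n_j/2$ on $\bb T^2$, with coefficients $\lambda_j(\chi)$. For $y\in\bb Z_{n_j}^2$, define
\[
\ts v_{j,a}(y):=n_j^{-2}\sum_{x\in\bb Z_n^2}\partial_af(x)\,F_j(y/n_j-x/n).
\]
For $j=J$, put $v_{J,a}:=\partial_af$ and $\lambda_J:=1$. We have $F_j\geq0$ and $n_j^{-2}\sum_yF_j(y/n_j-\theta)=1$ for all $\theta$. Hence, for every $j$,
\[
\|v_{j,a}\|_1\leq\|\partial_af\|_1,\qquad\hat v_{j,a}(\chi)=\lambda_j([\chi]_j)\,\widehat{\partial_af}([\chi]_j).
\]
By~\eqref{eq:diff} and~\eqref{eq:lift}, $\sum_{j,a}\|v_{j,a}\|_{\nu_j}^2\leq2\pi^2\|f\|_w^2$.

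The nonzero frequencies of $\bb Z_n^2$ are covered by the sets $\cl A_j=\{n_j/8<|\chi|\leq n_j/4\}$ for $2\leq j<J$, and $\cl A_J=\{|\chi|>n/8\}$. On $\cl A_j$ we have $\lambda_j\geq1/4$ and $\max_a|\widehat{\partial_af}|\geq\frac{n_j}{2n}|\hat f|$. Parseval's identity on $\bb Z_{n_j}^2$ therefore gives
\[
\ts n^{-2}\sum_{\chi\in\cl A_j}|\hat f(\chi)|^2\leq64\sum_a\|v_{j,a}\|^2 .
\]
Sum over $j$, add $n^{-2}\hat f(0)^2\leq\|f\|_w^2$, and apply~\eqref{eq:single} to each $v_{j,a}$. We get
\[
\|f\|^2\leq(1+256\pi^2\tau^2)\|f\|_w^2+128J\|\nabla f\|_1^2/K_1,
\]
which implies~\eqref{eq:m2}.

\emph{Proof of~\eqref{eq:m3}.} By~\eqref{eq:diff}, $|V_f(\chi)|\leq n\|\nabla f\|_1/(4|\chi|)$ for all nonzero $\chi\in\bb Z^2$. It thus suffices to show that
\[
\ts n^2\sum_{p\neq p'}w(p)w(p')\,|p-p'|^{-2}\leq CJ^2 .
\]
Consider first two cores in $\Omega_j$. If their residues modulo $n_j$ differ, their distance is at least that of the residues. By~\eqref{eq:energy}, such pairs contribute at most $16\cdot48J$. If their residues agree, their distance is at least $n_j$, and such pairs contribute at most $16$. Pairs from $\Omega_j$ and $\Omega_{j'}$ with $j'<j$ contribute at most $32n_{j'}/n_j$. Summing over $j$ and $j'$ concludes the proof.\hfill$\square$

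\end{document}
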